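\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rot}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Sample Complexity Bound\\ for Multiple Outlooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Harel and Mannor on the number of
samples needed to estimate the rotation between two Gaussian outlooks. The proof has two
lemmas. One tests the sample covariance against a single random vector, and the other moves
orthonormal vectors into a subspace by a polar decomposition. No matrix concentration
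inequality, covering argument, or perturbation theorem for eigenvectors or singular vectors
is invoked. For $h$ principal directions in dimension $d$, the sample size is of order
$h(d+\log(1/\delta))/\epsilon^2$, which improves on the original by a factor of $h$ and by
logarithmic factors. The unavoidable dependence of the constant on the spectrum is made explicit.
\end{abstract}

\section{Introduction}

One classification task may be observed in several feature spaces, with no pairing between
their features or their samples. \citet{HM} call these spaces \emph{outlooks}. Their algorithm,
MOMAP, transfers data between outlooks one class at a time, by matching the means and rotating
the $h$ leading principal directions onto each other. Their main theorem (Theorem~2 there)
states that, for Gaussian classes, the estimated rotation $\hat R$ satisfies
$\norm{\hat R-R}\le\epsilon$ with probability at least $1-\delta$, provided that each outlook $j$ has
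\begin{equation}\label{eq:old}
n_j\ \ge\ C\,\frac{dh^2}{\epsilon_j^2}\,
\log^2\!\Big(\frac{32dh^2}{\epsilon_j^2}\Big)\log^2\!\Big(\frac{4hd}{\delta}\Big)
\end{equation}
samples of the class. Here $R$ is the rotation computed from the true covariances.

The goal of this note is to prove that theorem from first principles, and we do so in two stages.
First, if the covariance error is large, then a random point of the unit ball detects it with
probability at least $4^{-d}$. This reduces all the probability in the problem to the sample
variance of a scalar Gaussian. Second, we build $R$ from $\hat R$ by moving the sample directions
into the true eigenspaces, and the remaining basis vectors into the space that is left.
One inequality controls both moves, and it also takes care of signs and repeated eigenvalues.

\section{Related work}

The proof of \citet{HM} goes through four lemmas, on the mean, the coordinates of the samples,
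their norms, and the covariance. It then relies on three outside results: the concentration
theorem of \citet{RV}, and the perturbation theories of eigenvectors and of singular vectors
\citep{SS}. We know of no later proof of the same statement. \citet{FHST} prove a related
consistency theorem for subspace alignment, which concerns bounded data and a product of
projections rather than a rotation.

The shortest route we know through the present literature bounds the covariance error by a net
argument \citep{V}, and then applies the variant of the theorem of \citet{DK} due to \citet{YWS}.
The first part needs a bound on the size of a net, a comparison of the net with the sphere, and
a union bound. We replace these by one ratio of volumes. The second part is the closest earlier
work to our deterministic argument: our residual estimate and the trace inequality in
Lemma~\ref{lem:polar} are forms of (5) and (9) in \citet{YWS}. Working with one column at a time
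and with the polar factor, we do not need their Kronecker products or principal angles.
That route also controls only the principal directions, whereas the theorem concerns the whole
rotation. Here a second use of the same lemma supplies the rest. The idea of moving a subspace
and its complement by polar factors is that of the direct rotation of \citet{DK}.

Averaging as a substitute for a net also has precedents. Random test vectors are used to estimate
extreme eigenvalues by \citet{D}. \citet[proof of Proposition~2]{Z}, following Catoni and
coauthors, compares uniform measures on small and large balls through the variational formula for
relative entropy, and \citet{LPC} average moment generating functions over directions.
The bound in Lemma~\ref{lem:cov} is standard, and our proof of it is a version of the ball
comparison that needs only Fubini's theorem.

\section{Mapping Two Outlooks}

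\subsection{Problem Setting}

The algorithm treats the classes separately, so we fix one class and omit it from the notation.
Outlook $j\in\{1,2\}$ provides $n_j$ independent samples of this class in $\mathbb R^d$, with
true covariance $\Sigma^{(j)}$. The empirical covariance $\hat\Sigma^{(j)}$ is centered at the
empirical mean. We normalize it by $n_j-1$, a choice that does not affect its eigenvectors.
We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the
Frobenius norm.

A \emph{frame} is a matrix with orthonormal columns, and a \emph{completion} of a frame $D$ is an
orthogonal matrix $[D\ N]$. Fix $1\le h\le d$. If $\Sigma$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_d$, a \emph{principal frame} of $\Sigma$ is a $d\times h$ frame whose
$l$-th column is an eigenvector for $\lambda_l$. These are the utilization matrices of \citet{HM}.

\subsection{The rotation step}

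Given principal frames $D^{(1)},D^{(2)}$, MOMAP takes a singular value decomposition (SVD)
$USV^T$ of $M=D^{(2)}D^{(1)T}$ and returns the orthogonal matrix $VU^T$, called the rotation.
The SVD is not unique. The set of possible outputs is
\begin{equation}\label{eq:outputs}
\Rot(D^{(1)},D^{(2)})=\big\{\,U^{(1)}U^{(2)T}\ :\ U^{(j)}\text{ is a completion of }D^{(j)}\,\big\}.
\end{equation}
Indeed, any two completions give the SVD $M=U^{(2)}\diag(I_h,0)\,U^{(1)T}$. Hence $S=S^2$ in every
SVD, and any output $R=VU^T$ satisfies $RM=VSV^T=M^TM=D^{(1)}D^{(1)T}$. Multiplying on the right
by $D^{(1)}$ gives $RD^{(2)}=D^{(1)}$. So if $U^{(2)}$ completes $D^{(2)}$, then $U^{(1)}=RU^{(2)}$
completes $D^{(1)}$, and $R$ has the stated form.

\section{Analysis}

This section states the two results of \citet{HM}, with their numbering. The second is our
subject, and it does not depend on the first.

\subsection{Robust interpretation}

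The first result says that a bounded perturbation of $D^{(2)}$ adds a constant to the objective
that the rotation minimizes. We include it for completeness.

\begin{theorem}\label{th:robust}
For every orthogonal $R$ and every $\rho\ge0$,
\[
\max_{\norm{\Delta}_F\le\rho}\norm{R(D^{(2)}+\Delta)-D^{(1)}}_F=\norm{RD^{(2)}-D^{(1)}}_F+\rho .
\]
\end{theorem}

Appendix~\ref{app:robust} gives the argument, which is the one used for robust least squares by
\citet{EL}.

\subsection{Sample complexity bounds}

We make the same assumption as \citet{HM}, and we condition on the labels.

\begin{assumption}[Gaussian mixture]\label{ass}
In each outlook, each class has a Gaussian distribution with $\norm{\mathbb E xx^T}\le1$.
\end{assumption}

In particular $\norm{\Sigma^{(j)}}\le1$. Define the \emph{gap} of a covariance matrix by
\[
\gamma=\min\big(\{1\}\cup\{\,|\lambda_k-\lambda_l|\ :\ l\le h,\ k\le d,\ \lambda_k\ne\lambda_l\,\}\big),
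\]
and let $\gamma_j$ be the gap of $\Sigma^{(j)}$. The gap is positive for every matrix, so it
imposes no further hypothesis.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $\delta,\epsilon_1,\epsilon_2\in(0,1)$, and put
$\epsilon=(\epsilon_1+\epsilon_2)/2$. If
\begin{equation}\label{eq:new}
n_j\ \ge\ \frac{10^5}{\gamma_j^2}\cdot\frac{h\,\big(d+\log(4/\delta)\big)}{\epsilon_j^2},
\qquad j=1,2,
\end{equation}
then the following holds with probability at least $1-\delta$. For any principal frames
$\hat D^{(j)}$ of $\hat\Sigma^{(j)}$ there are principal frames $D^{(j)}$ of $\Sigma^{(j)}$ such
that every $\hat R\in\Rot(\hat D^{(1)},\hat D^{(2)})$ satisfies
\[
\norm{\hat R-R}\le\norm{\hat R-R}_F\le\epsilon
\]
for some $R\in\Rot(D^{(1)},D^{(2)})$, and every $R$ in the latter set satisfies this for some
$\hat R$ in the former.

If the $h$ largest eigenvalues of $\Sigma^{(j)}$ are simple, then $D^{(j)}$ may be fixed in
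advance, provided that each column of $\hat D^{(j)}$ is signed to have a nonnegative inner product
with the corresponding column of $D^{(j)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\log(4/\delta)>1$, we have
$d+\log(4/\delta)\le2d\log(4/\delta)$. Therefore \eqref{eq:old} with $C=10^5/\min_j\gamma_j^2$
implies \eqref{eq:new}, and the original bound follows.

\begin{remark}
The original statement leaves three matters implicit. The first is the relation of $\epsilon$ to
the $\epsilon_j$; we take the average, as at the end of the original proof. The second is that $C$
depends on the gaps, which enter that proof through the constant in the eigenvector perturbation
bound. The third is that neither $R$ nor $\hat R$ is unique, so the choices made in computing them
must be matched. Appendix~\ref{app:need} shows that the last two conventions are necessary.
\end{remark}

\begin{remark}
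Outlooks of unequal dimensions are handled in \citet{HM} by padding the smaller frame with zero
rows. The theorem then holds with $d$ the larger dimension: carry out Step~1 of the proof before
padding and Step~2 after it. For $m$ outlooks and $c$ classes, replace $4/\delta$ by $2mc/\delta$
in \eqref{eq:new}. The same proof then covers all classes and all pairs of outlooks simultaneously.
\end{remark}

\section{Future Work}

Gaussianity enters only through the scalar estimate \eqref{eq:scalar}, so the proof applies to any
class distribution whose sample variances obey a similar estimate. The uniform test vector,
however, pays for all $d$ dimensions. \citet{Z} obtains covariance bounds in terms of the effective
rank, and it would be interesting to reach these by an argument as direct as that of
Lemma~\ref{lem:cov}.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:robust}}\label{app:robust}

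\begin{proof}
Put $G=RD^{(2)}-D^{(1)}$. The triangle inequality gives $\norm{G+R\Delta}_F\le\norm{G}_F+\rho$.
Equality holds for $\Delta=\rho R^TG/\norm{G}_F$ if $G\ne0$, and for any $\Delta$ with
$\norm{\Delta}_F=\rho$ if $G=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use three textbook facts.
\begin{itemize}
\item The unbiased sample variance of $n$ independent $\mathcal N(\mu,\sigma^2)$ variables has the
law of $\sigma^2\chi^2_{n-1}/(n-1)$.
\item (Polar decomposition.) A matrix $Y$ whose $k$ columns lie in a subspace $L$ of dimension at
least $k$ can be written as $B(Y^TY)^{1/2}$, where $B$ is a frame with columns in $L$.
\item (Weyl's inequality.) The $l$-th largest eigenvalues of two symmetric matrices differ by at
most the operator norm of their difference.
\end{itemize}
We begin with the two lemmas.

\begin{lemma}[Testing with one random vector]\label{lem:cov}
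Let $\hat\Sigma$ be the empirical covariance of $n\ge2$ independent samples from
$\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $\norm{\Sigma}\le1$. For $0<t\le1$,
\[
P\big(\norm{\hat\Sigma-\Sigma}>6t\big)\le2\cdot4^d\,e^{-(n-1)t^2/8}.
\]
\end{lemma}

\begin{proof}
Put $E=\hat\Sigma-\Sigma$ and $\nu=n-1$. For a fixed $z$ in the unit ball, $z^T\hat\Sigma z$ is the
sample variance of a scalar Gaussian of variance $\sigma^2=z^T\Sigma z\le1$. Thus $z^TEz$ has the
law of $\sigma^2(\chi_\nu^2-\nu)/\nu$. For $|s|\le1/4$ we have
$\mathbb E e^{s(\chi^2_\nu-\nu)}=(e^{-s}/\sqrt{1-2s})^{\nu}\le e^{2\nu s^2}$, so Markov's inequality
with $s=\pm t/4$ gives
\begin{equation}\label{eq:scalar}
P\big(|z^TEz|>t\big)\le2e^{-\nu t^2/8}.
\end{equation}
By Fubini's theorem, \eqref{eq:scalar} also holds when $z$ is uniform in the unit ball and
independent of the samples.

Condition on samples for which $\norm{E}>6t$, and let $u$ be a unit eigenvector of $E$ with
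eigenvalue $\pm\norm{E}$. With probability $4^{-d}$, the point $z$ falls in the ball of radius
$\frac14$ about $\frac34u$. In that case $z=au+w$ with $a\ge\frac12$, $w\perp u$ and
$\norm{w}\le\frac14$, so
\[
|z^TEz|=|a^2\,u^TEu+w^TEw|\ge\big(\tfrac14-\tfrac1{16}\big)\norm{E}>t.
\]
Hence the left side of \eqref{eq:scalar} is at least $4^{-d}P(\norm{E}>6t)$.
\end{proof}

\begin{lemma}[Moving a frame into a subspace]\label{lem:polar}
Let $A$ be a $d\times k$ frame, and let $\Pi$ be the orthogonal projection onto a subspace $L$ of
dimension at least $k$. There is a $d\times k$ frame $B$ with columns in $L$ such that
\[
\norm{A-B}_F^2\le2\norm{(I-\Pi)A}_F^2 .
\]
\end{lemma}

\begin{proof}
Take any polar decomposition $\Pi A=BH$ with the columns of $B$ in $L$. The eigenvalues of
$H=(A^T\Pi A)^{1/2}$ lie in $[0,1]$, and $B^TA=B^T\Pi A=H$. Therefore
\[
\norm{A-B}_F^2=2\tr(I-H)\le2\tr(I-H^2)=2\norm{(I-\Pi)A}_F^2.\qedhere
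\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The first two steps concern a single outlook, so we omit $j$ and put $E=\hat\Sigma-\Sigma$.

\emph{Step 1: the principal directions.} Let $\hat v_l$ be the $l$-th column of $\hat D$, with
eigenvalue $\hat\lambda_l$, and let $\Pi_l$ project onto the eigenspace of $\Sigma$ for $\lambda_l$.
By the definition of $\gamma$ and Weyl's inequality,
\[
\gamma\norm{(I-\Pi_l)\hat v_l}\le\norm{(\Sigma-\lambda_lI)\hat v_l}
=\norm{(\hat\lambda_l-\lambda_l)\hat v_l-E\hat v_l}\le2\norm{E}.
\]
Group the columns of $\hat D$ by the value of $\lambda_l$. No group is larger than the dimension of
its eigenspace, so Lemma~\ref{lem:polar} moves each group into that eigenspace. Distinct
eigenspaces are orthogonal, so the result is a principal frame $D$ of $\Sigma$, and
\[
\norm{\hat D-D}_F^2\le8h\norm{E}^2/\gamma^2 .
\]
If $\lambda_l$ is simple, any unit eigenvector $v_l$ for $\lambda_l$ with $v_l^T\hat v_l\ge0$ is a
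polar factor of $\Pi_l\hat v_l$. This justifies the choice of $D$ in the last sentence of the theorem.

\emph{Step 2: the remaining directions.} Let $\hat U=[\hat D\ \hat N]$ be any completion of
$\hat D$. Use Lemma~\ref{lem:polar} with $\Pi=I-DD^T$ to move $\hat N$ to a frame $N$ (both are
empty if $h=d$). Then $U=[D\ N]$ completes $D$. Since $\hat D^T\hat N=0$,
\[
\norm{\hat N-N}_F^2\le2\norm{D^T\hat N}_F^2=2\norm{(D-\hat D)^T\hat N}_F^2\le2\norm{\hat D-D}_F^2 .
\]
Consequently
\begin{equation}\label{eq:bases}
\norm{\hat U-U}_F\le\sqrt3\,\norm{\hat D-D}_F\le5\sqrt h\,\norm{E}/\gamma .
\end{equation}
This step is symmetric in $D$ and $\hat D$, so it equally produces $\hat U$ from any given $U$.

\emph{Step 3: the rotation.} Put $t_j=\gamma_j\epsilon_j/(60\sqrt h)$. By \eqref{eq:new},
\[
\frac{(n_j-1)t_j^2}{8}\ge\frac{n_jt_j^2}{16}\ge\frac{10^5}{57600}\Big(d+\log\frac4\delta\Big)
\ge d\log4+\log\frac4\delta .
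\]
By Lemma~\ref{lem:cov}, with probability at least $1-\delta$ we have $\norm{E^{(j)}}\le6t_j$ for
both outlooks, and then the right side of \eqref{eq:bases} is at most $\epsilon_j/2$. Given
$\hat R$, write $\hat R=\hat U^{(1)}\hat U^{(2)T}$ by \eqref{eq:outputs}, take $U^{(1)},U^{(2)}$
from Step~2, and set $R=U^{(1)}U^{(2)T}$. Then $R\in\Rot(D^{(1)},D^{(2)})$ and, as all the factors
are orthogonal,
\[
\norm{\hat R-R}_F\le\norm{\hat U^{(1)}-U^{(1)}}_F+\norm{\hat U^{(2)}-U^{(2)}}_F\le\epsilon .
\]
If $R$ is given instead, apply Step~2 in the other direction.
\end{proof}

\subsection{Necessity of the conventions}\label{app:need}

The following examples are not used in the proof. Take $d=2$, $h=1$, zero means and
$\epsilon=\delta=1/4$. For $0<\gamma<1$ and $u_\theta=(\cos\theta,\sin\theta)^T$, let
\[
\Sigma^{(1)}=(1-\gamma)I+\gamma u_\theta u_\theta^T,\qquad\Sigma^{(2)}=\diag(1,0).
\]
Assumption~\ref{ass} holds, and every true rotation sends $u_0$ to $\pm u_\theta$. Fix any sample
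sizes. If two laws are at total variation distance less than $1/2$, then an event of probability
at least $3/4$ under one must intersect every such event under the other.

\emph{The constant must depend on the gap.} Each true rotation for $\theta=0$ is at distance at
least $\sqrt2$ from each true rotation for $\theta=\pi/2$. The events that $\hat R$ is within
$\epsilon$ of a true rotation are therefore disjoint in the two cases. As $\gamma\to0$, the total
variation distance between the two laws of the samples tends to zero. Thus no sample size works
for all $\gamma$.

\emph{The choices must be matched.} Fix $\gamma$, and suppose that some rule selects one true
rotation $R_\theta$ from the covariances alone. Write $R_\theta u_0=s(\theta)u_\theta$ with
$s(\theta)=\pm1$. The covariances at $0$ and $\pi$ coincide, so $s(\pi)=-s(0)$. Hence there are
arbitrarily close $\theta,\theta'$ with opposite signs. For these,
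$\norm{R_\theta-R_{\theta'}}\ge\norm{u_\theta+u_{\theta'}}>1$, while the laws of the samples are
arbitrarily close. Thus no estimator satisfies $P(\norm{\hat R-R_\theta}\le\epsilon)\ge1-\delta$
for all $\theta$, even though the spectrum is fixed.

\end{document}
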